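\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\title[Minimal state variables for futures portfolios]{Minimal state variables for optimal portfolios in commodity futures markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
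We study utility maximization when the futures curve solves a stochastic partial differential equation. Benth and Lempa reduced this problem to finite dimensions for curves with a finite-dimensional realization. For Lipschitz models with a bounded market price of risk, we construct an affine state variable, which can be finite-dimensional when no realization exists. We prove that no continuous state variable of lower dimension determines the rewards of all trading rules. This lower bound assumes bounded, nondegenerate volatility with finitely many fixed directions, and either that these directions are analytic under the shift or that the coefficients depend on finitely many nondegenerate benchmarks. For utilities of sublinear power growth, we also obtain the value, and for finitely many directions an optimal feedback, without assuming that the HJB equation has a smooth solution.
\end{abstract}

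\maketitle

\section{Introduction}

A commodity futures market quotes a price for each delivery date. Positions cost nothing to enter and are settled as these prices move. An investor in such a market thus faces a control problem whose state is a whole curve. Benth and Lempa \cite{BL} showed that this problem becomes finite-dimensional when the curve has a finite-dimensional realization. They showed that a realization exists when the volatility is a combination of finitely many quasi-exponential curves \cite[Proposition 3.6]{BL}. They then gave a verification result, which identifies the value if the reduced HJB equation has a smooth solution \cite[Proposition 4.1]{BL}.

Our aim is to decide when such a reduction is possible and how many variables it needs. Realizations of the curve itself are well understood; see \cite{BS,FT,T10} for interest rates and \cite{BBL} for futures. In particular, Tappe \cite[Theorem 5.6]{T15} proved that an equation with constant drift, such as the risk-neutral futures equation, has an affine realization if and only if its volatility is quasi-exponential. This does not settle our question. The investor does not have to reconstruct the curve, and her state variable may be a nonlinear function of it. For stochastic Volterra equations, Friesen, Gerhold and Wiedermann \cite{FGW} proved, for broad classes of kernels, that the Markov property fails and that the Hilbert space lift is infinite-dimensional; a M\"untz condition appears there as a sufficient condition. Portfolio problems with an infinite-dimensional state were treated by duality, for bond markets, in \cite{DP,ET,RT}.

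We make two contributions. First, we replace the sufficient condition of \cite{BL} by an exact criterion. To each model and initial curve we attach a number $N_t\in\{0,1,\dots,\infty\}$, the codimension of a linear space defined directly by the coefficients. Theorem \ref{main} gives an affine state variable of dimension $N_t$ in every model of Section 2. It also shows that no continuous state variable for the rewards of all trading rules has lower dimension, under two assumptions. The volatility must be bounded and nondegenerate, with finitely many fixed directions. Moreover, either the directions must be analytic under the shift, as quasi-exponential curves are, or the coefficients must depend on finitely many nondegenerate benchmarks. Example \ref{counter} shows that the second assumption cannot be dropped. As an application, take one direction $\int e^{-\lambda y}\mu(d\lambda)$, with $\mu$ as in Corollary \ref{muntz}. A realization then requires $\mu$ to have finite support, whereas nondegenerate models with $0<N_t<\infty$ exist exactly when $\sum 1/\lambda<\infty$ over that support.

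Second, we study the optimum itself, for utilities of sublinear power growth. Theorem \ref{solution} gives the value in every model of Section 2. For finitely many directions it also gives an optimal feedback in terms of wealth and our state variable. No solution of the HJB equation is assumed. Theorem \ref{value} treats nondegenerate models whose squared Sharpe ratio is a $C^1$ function of $m$ benchmarks. It shows that even a variable which only determines the optimal values, for all horizons, has dimension at least $1/m$ times a Hankel rank. The factor $1/m$ is sharp.

Several ideas are borrowed. Identifying initial states with the same future behaviour, and measuring the quotient by a Hankel rank, comes from realization theory \cite{KFA,Su}; see \cite{Xu} for a recent use in deterministic dynamic programming. Lower bounds for continuous parametrizations by the Borsuk--Ulam theorem go back at least to \cite{DHM}. Lemma \ref{support} is a support theorem in the spirit of \cite{SV}. Theorem \ref{solution} adapts the martingale method \cite{CH,KS} and the link between uniqueness in law and martingale representation \cite{JY}, and it is close to results in \cite{DP,ET,RT}. The main new results are Theorems \ref{main} and \ref{value}.

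Section 2 describes the market. Section 3 determines the minimal state variables, and Section 4 returns to the optimization problem.

\section{The Portfolio Problem}

\subsection{Futures Price Dynamics}
Fix $\alpha>0$. As in \cite{BL}, curves are functions of the time to maturity. They belong to the Hilbert space $H$ of absolutely continuous $h:\R_+\to\R$ with
\[ \|h\|^2:=|h(0)|^2+\int_0^\infty e^{\alpha y}|h'(y)|^2dy<\infty. \]
The shifts $S_th=h(t+\cdot)$ form a strongly continuous semigroup on $H$. We identify $H$ with its dual.

Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$ under the market measure $\Pm$. A covariance operator can be absorbed into the volatility. A \emph{model} consists of a Lipschitz map $\Sigma:H\to L_{HS}(U,H)$ and a bounded Borel map $\psi:H\to U$ such that $b:=\Sigma\psi$ is Lipschitz. In \cite{BL} the market price of risk $\psi$ is constant. Started from $h$ at time $t$, the curve $f$ and the gains process $G$ satisfy
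\begin{equation}\label{spde}
f_s=S_{s-t}h+\int_t^sS_{s-\tau}\,dG_\tau,\qquad G_s=\int_t^sb(f_\tau)\,d\tau+\int_t^s\Sigma(f_\tau)\,dW_\tau .
\end{equation}
This equation has a unique continuous solution, with moments of all orders \cite[Chapter 7]{DZ}. By Picard iteration, the solution is adapted to $W$, and the law of $(f,W)$ does not depend on the probability space. We put
\[ c:=\Sigma\Sigma^*,\qquad F:=(b,c). \]

Let $\Pi(h)$ be the orthogonal projection onto $(\ker\Sigma(h))^\perp$, and let $\theta:=\Pi\psi$. Then $|\theta(h)|$ is the Sharpe ratio of the market. By the spectral theorem,
\begin{equation}\label{proj}
\Sigma^*(c+\tfrac1n)^{-1}\Sigma\to\Pi\quad\text{strongly, with norms at most }1.
\end{equation}
Fix a horizon $T$ and define
\[ D_s:=\exp\Big(-\int_t^s\langle\theta(f_\tau),dW_\tau\rangle-\frac12\int_t^s|\theta(f_\tau)|^2d\tau\Big),\qquad d\Qm:=D_T\,d\Pm. \]
Since $\theta$ is bounded, $D_s$ has moments of all real orders, bounded uniformly in $h$. The process $W^\Qm:=W+\int\theta(f)\,d\tau$ is a Wiener process under $\Qm$, and $dG=\Sigma(f)\,dW^\Qm$.

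\subsection{Portfolios of Futures Contracts}
A portfolio is a progressively measurable $H$-valued process $\Gamma$. It is \emph{admissible} if $\E\int_t^T|\Sigma(f_s)^*\Gamma_s|^2ds<\infty$. The wealth equation of \cite{BL} is $dX=rX\,ds+\langle\Gamma,dG\rangle$. Multiplying $X_s$ and $\Gamma_s$ by $e^{r(T-s)}$ removes the interest rate, so we take $r=0$ and
\[ X_s=x+\int_t^s\langle\Gamma_\tau,dG_\tau\rangle . \]
By the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities, $X$ is a $\Qm$-martingale for admissible $\Gamma$. A \emph{trading rule} is a bounded predictable $H$-valued functional of the path of $G$. A rule is admissible, and the same rule can be used from any starting curve.

\subsection{The Optimization Problem}
We fix one utility function $u:\R\to[-\infty,\infty)$ of the class used in \cite{BL,KS}. Thus $u$ is concave, nondecreasing and upper semicontinuous, and its domain has interior $(\bar x,\infty)$ with $\bar x\ge0$. On this interval $u'$ is continuous, positive and strictly decreasing, and $u'(\infty)=0$. We also assume that $u(x)\le\mathrm{const}\,(1+x^q)$ on $\R_+$ for some $q\in(0,1)$. For $x>\bar x$, the reward and the value are
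\[ J(t,x,h;\Gamma):=\E\,u(X_T),\qquad V(t,x,h):=\sup_{\Gamma\text{ admissible}}J(t,x,h;\Gamma). \]
We write $V(t,x,h;T')$ for the value with horizon $T'\le T$.

\section{Finite-dimensional State Variables}

\subsection{Indistinguishable Curves: A Characterization}
Fix an initial curve $h_0\in H$. Let $R_t$ be the closed linear span of the spaces $S_s\ran\Sigma(h)$, with $0\le s\le t$ and $h\in H$. Put
\[ \M_t:=S_th_0+R_t . \]
A curve started from $h\in\M_t$ at time $t$ satisfies $f_s\in S_{s-t}h+R_{s-t}\subset\M_s$. So the sets $\M_t$ play the role of the invariant foliation of \cite{BL}, but they may be infinite-dimensional.

\begin{definition}
A \emph{state variable} of dimension $d$ at time $t$ is a continuous map $\zeta:\M_t\to\R^d$ such that $\zeta(h)=\zeta(h')$ implies
\[ J(t,x,h;\Gamma)=J(t,x,h';\Gamma)\quad\text{for all }x>\bar x\text{ and all trading rules }\Gamma. \]
The least such $d$ is denoted by $d_t$, with $d_t=\infty$ if there is none.
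\end{definition}

The coordinate process of \cite{BL} is an example. So is any continuous function of the curve which, together with the wealth, forms a controlled diffusion that is unique in law and has the portfolio as its control. The definition itself requires no smoothness and no dynamics. Our lower bounds use the following assumption.

\begin{assumption}\label{ell}
We have $\Sigma(h)=v\Phi(h)$, where $v:\R^p\to H$ is linear and injective and $\Phi:H\to L(U,\R^p)$ is bounded. The matrix $a(h):=\Phi(h)\Phi(h)^*$ is invertible for every $h$.
\end{assumption}

This is the volatility structure (3.13) of \cite{BL}, with arbitrary directions $v_1,\dots,v_p$ and with nondegeneracy added. We then have $G=vY$, where
\[ dY=\beta(f)\,ds+\Phi(f)\,dW,\qquad\beta:=\Phi\psi, \]
and $F$ carries the same information as $(\beta,a)$. A constant $\psi$ already allows a rich choice of $\beta$. Given a Lipschitz map $\beta:H\to\R^p$ with $\sup|\beta|<1$, take
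\begin{equation}\label{embed}
U=\R^{p+1},\qquad\Phi=\big((\Id-\beta\beta^\top)^{1/2},\ \beta\big),\qquad\psi=(0,\dots,0,1)^\top.
\end{equation}
Then $a=\Id$, $\Phi\psi=\beta$ and $\theta=\Phi^*\beta$, so that $|\theta|=|\beta|$.

\begin{lemma}\label{support}
Under Assumption \ref{ell}, let the curve start from $h$ at time $0$. For $s>0$, the support of the law of $f_s$ is $S_sh+R_s$.
\end{lemma}

\begin{proof}
One inclusion is clear. The vectors $k=\int_0^sS_{s-\tau}v\,w(\tau)\,d\tau$, with $w$ continuous, are dense in $R_s$, because a vector orthogonal to all of them is orthogonal to $\ran S_\tau v$ for all $\tau\le s$. Fix such a $k$ and a ball $B$ centred at $S_sh+k$. For $\lambda>0$, solve the Lipschitz system
\[ dO=-\lambda O\,d\tau+\Phi(\tilde f)\,dW,\quad O_0=0,\qquad
\tilde f_\tau=S_\tau h+\int_0^\tau S_{\tau-\tau'}v\,\big(w(\tau')\,d\tau'+dO_{\tau'}\big). \]
The stochastic Fubini theorem gives
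\[ \tilde f_s-S_sh-k=\int_0^s\Big(S_{s-\tau}v-\lambda\int_\tau^se^{-\lambda(\tau'-\tau)}S_{s-\tau'}v\,d\tau'\Big)\Phi(\tilde f_\tau)\,dW_\tau. \]
The bracket is uniformly bounded, and it tends to zero for each $\tau<s$ as $\lambda\to\infty$. Since $\Phi$ is bounded, $\Pm(\tilde f_s\in B)>0$ for some $\lambda$.

The process $\rho:=\Phi(\tilde f)^*a(\tilde f)^{-1}(w-\lambda O-\beta(\tilde f))$ is continuous, and
\[ w\,d\tau+dO=\beta(\tilde f)\,d\tau+\Phi(\tilde f)(dW+\rho\,d\tau). \]
Let $\sigma_n$ be the first time at which $|\rho|\ge n$. Choose $n$ such that $\Pm(\tilde f_s\in B,\ \sigma_n>s)>0$. By Girsanov's theorem, $W+\int\rho1_{[0,\sigma_n)}d\tau$ is a Wiener process on $[0,s]$ under an equivalent measure. The solution of \eqref{spde} driven by this process agrees with $\tilde f$ up to $\sigma_n$. Hence it lies in $B$ at time $s$ with positive probability, and uniqueness in law finishes the proof.
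\end{proof}

The next result says when two starting curves pose the same problem.

\begin{proposition}\label{equiv}
Let $t<T$ and $h,h'\in H$. Consider the statements:
\begin{itemize}
\item[(A)] $F(S_sh+\kappa)=F(S_sh'+\kappa)$ for all $s\in[0,T-t)$ and $\kappa\in R_s$.
\item[(B)] The process $(G,F(f),D)$ on $[t,T]$ has the same law from $(t,h)$ as from $(t,h')$.
\item[(C)] $J(t,x,h;\Gamma)=J(t,x,h';\Gamma)$ for all $x>\bar x$ and all trading rules $\Gamma$.
\end{itemize}
In every model, \textup{(A)} implies \textup{(B)} and \textup{(B)} implies \textup{(C)}. Under Assumption \ref{ell}, the three statements are equivalent.
\end{proposition}

\begin{proof}
\emph{(A) implies (B)}: Let $f$ start from $h$, and put $f'_s:=f_s+S_{s-t}(h'-h)$. By (A), $F(f')=F(f)$. Thus $G-\int b(f')\,ds$ is a continuous square integrable martingale with covariation $\int\Sigma(f')\Sigma(f')^*ds$. By the representation theorem \cite[Theorem 8.2]{DZ}, it equals $\int\Sigma(f')\,dW'$ for a Wiener process $W'$ on an extension of the probability space. So $(f',G)$ solves \eqref{spde} from $h'$, and the two laws of $(G,F(f))$ agree. Finally, $D$ is a functional of $(G,F(f))$. Indeed, with $\Gamma^n:=(c(f)+\frac1n)^{-1}b(f)$, \eqref{proj} gives, in probability,
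\[ \log D_s=\lim_{n\to\infty}\Big(-\int_t^s\langle\Gamma^n,dG\rangle+\frac12\int_t^s\langle\Gamma^n,c(f)\Gamma^n\rangle\,d\tau\Big). \]

\emph{(B) implies (C)}: The law of $G$ determines that of $\int\langle\Gamma(G),dG\rangle$.

\emph{(C) implies (A)}: Work on the path space of $Y$, with its filtration $(\mathcal G_s)$ and the two laws $\Pm^h$ and $\Pm^{h'}$. Under these laws the curves are
\[ f_s=S_{s-t}h+\int_t^sS_{s-\tau}v\,dY_\tau,\qquad f'_s=S_{s-t}h'+\int_t^sS_{s-\tau}v\,dY_\tau, \]
respectively. The integrals are limits in probability of Riemann sums.

Fix $s\in[t,T)$, $A\in\mathcal G_s$, $e\in\R^p$ and a small $\delta>0$. Let $\sigma$ be the minimum of $s+\delta$ and the first time after $s$ at which $|e\cdot(Y-Y_s)|=1$. Use a rule with $v^*\Gamma=e1_A1_{(s,\sigma]}$, and put $\Delta:=e\cdot(Y_\sigma-Y_s)$. For $x>\bar x+1$ its reward is
\[ u(x)+\E[1_A(u(x+\Delta)-u(x))]. \]
Integrate against a smooth probability density $\varphi$ with compact support in $(\bar x+1,\infty)$. The function $\hat u(z):=\int u(x+z)\varphi(x)\,dx$ is smooth near $[-1,1]$. Since $u'$ is positive and strictly decreasing, $\hat u'(0)>0>\hat u''(0)$. By It\^o's formula and bounded convergence, as $\delta\downarrow0$,
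\[ \delta^{-1}\E^h[1_A(\hat u(\Delta)-\hat u(0))]\to\E^h\big[1_A\big(\hat u'(0)\,e\cdot\beta(f_s)+\tfrac12\hat u''(0)\,e\cdot a(f_s)e\big)\big]. \]
By (C), the limit is the same for $h'$. Using both $e$ and $-e$, and polarizing, we obtain
\begin{equation}\label{moments}
\E^h[\Xi\,\beta(f_s)]=\E^{h'}[\Xi\,\beta(f'_s)],\qquad\E^h[\Xi\,a(f_s)]=\E^{h'}[\Xi\,a(f'_s)].
\end{equation}
This holds first for $\Xi=1_A$, and then for all bounded $\mathcal G_s$-measurable $\Xi$.

Let $\phi\in C_b^2(\R^p)$ and $s<s'$. It\^o's formula, with \eqref{moments} applied at the intermediate times, shows that $\Xi\,(\phi(Y_{s'})-\phi(Y_s))$ has the same expectation under both laws. By induction on $j$, so does $\prod_{i\le j}\phi_i(Y_{s_i})$ for $s_1<\dots<s_j$. Hence $\Pm^h=\Pm^{h'}$, and $f'_s=f_s+S_{s-t}(h'-h)$ almost surely. Now \eqref{moments} gives $F(f_s)=F(f_s')$ almost surely. Lemma \ref{support} and the continuity of $F$ yield (A) for $s>0$, and the case $s=0$ follows by continuity.
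\end{proof}

\subsection{Existence of a Finite-dimensional State: Necessary and Sufficient Conditions}
For $0\le t<T$, define the closed linear spaces
\begin{align*}
\K_t&:=\{k\in R_t:\ F(h+\lambda k)=F(h)\text{ for all }h\in\M_t,\ \lambda\in\R\},\\
\N_t&:=\{k\in R_t:\ S_{s-t}k\in\K_s\text{ for all }s\in[t,T)\}.
\end{align*}
Thus $\N_t$ consists of the perturbations which never affect the drift or the covariance before the horizon. Let $\pi_t$ be the orthogonal projection of $R_t$ onto $R_t\ominus\N_t$, and put
\[ N_t:=\dim(R_t/\N_t),\qquad Z_t:=\pi_t(f_t-S_th_0). \]

\begin{assumption}\label{rich}
One of the following holds.
\begin{itemize}
\item[(a)] $R_s=R_T$ for all $s\in(0,T]$.
\item[(b)] $F=F_0\circ C$ for a bounded linear map $C:H\to\R^m$ with $CR_s=\R^m$ for all $s>0$.
\end{itemize}
\end{assumption}

Condition (a) holds if the directions are \emph{analytic under the shift}, meaning that $s\mapsto S_sv$ is analytic on $(0,\infty)$. Indeed, a functional which annihilates $S_sv$ for small $s$ then does so for all $s$. This covers all quasi-exponential directions. In (b) we call the components of $C$ \emph{benchmarks}. They are \emph{nondegenerate} if $CR_s=\R^m$ for all $s>0$, which holds for instance if $Cv$ has rank $m$. Condition (b) needs no extra regularity of $v$.

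\begin{theorem}\label{main}
Let $0<t<T$.
\begin{itemize}
\item[(A)] In every model, $d_t\le N_t$. If $N_t<\infty$, the affine map $h\mapsto\pi_t(h-S_th_0)$ is a state variable. For $t\le s<T$, we have the closed system
\begin{equation}\label{closed}
Z_s=\pi_sS_{s-t}Z_t+\int_t^s\pi_sS_{s-\tau}\,dG_\tau,\qquad F(f_s)=F(S_sh_0+Z_s).
\end{equation}
\item[(B)] Under Assumptions \ref{ell} and \ref{rich}, $d_t=N_t$. In particular, a finite-dimensional state variable exists at time $t$ if and only if $N_t<\infty$, and an affine one then has the least possible dimension.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency}: Let $h,h'\in\M_t$ with $h'-h\in\N_t$. For $s<T-t$ and $\kappa\in R_s$, we have $S_sh+\kappa\in\M_{t+s}$ and $S_s(h'-h)\in\K_{t+s}$. So statement (A) of Proposition \ref{equiv} holds, and the affine map is a state variable. The first identity in \eqref{closed} follows from \eqref{spde} and $S_{s-t}\N_t\subset\N_s$. The second follows from $\N_s\subset\K_s$.

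\emph{Necessity}: Consider the set of common periods
\[ \mathcal P:=\{k\in R_t:\ F(\bar h+S_sk)=F(\bar h)\text{ for all }\bar h\in\M_{t+s},\ 0<s<T-t\}. \]
Since $\M_{t+s}+S_sk=\M_{t+s}$, this is a closed additive subgroup of $R_t$. If it contains the line $\R k$, then $S_sk\in\K_{t+s}$ for $0<s<T-t$. Taking $\bar h=S_sh$ with $h\in\M_t$ and letting $s\downarrow0$ gives $k\in\K_t$ as well. Hence $k\in\N_t$.

Let $\zeta$ be a state variable of dimension $d$. We claim that
\begin{equation}\label{period}
\zeta(h)=\zeta(h')\quad\text{implies}\quad h'-h\in\mathcal P.
\end{equation}
Put $k=h'-h$ and fix $0<s<T-t$. By Proposition \ref{equiv}, $F(\bar h+S_sk)=F(\bar h)$ for all $\bar h\in S_sh+R_s$. In case (a), this set is all of $\M_{t+s}$. In case (b), $C$ maps it onto $\R^m$. Then $CS_sk$ is a period of $F_0$, and the identity holds on all of $H$. This proves \eqref{period}.

Suppose that $d<N_t$. Choose a subspace $E\subset R_t$ of dimension $d+1$ with $E\cap\N_t=\{0\}$. By the Borsuk--Ulam theorem, a continuous map from a sphere in a $(d+1)$-dimensional normed space to $\R^d$ takes the same value at two antipodal points. So for each $n$ there is a unit vector $e_n\in E$ with
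\[ \zeta(S_th_0+e_n/n)=\zeta(S_th_0-e_n/n). \]
By \eqref{period}, $2e_n/n\in\mathcal P$. Along a subsequence, $e_n$ converges to a unit vector $e\in E$. For real $\lambda$, the vectors $\lfloor n\lambda/2\rfloor\,2e_n/n$ lie in $\mathcal P$ and converge to $\lambda e$. Hence $\R e\subset\mathcal P$, and so $e\in\N_t$. This contradicts the choice of $E$.
\end{proof}

For quasi-exponential directions $R_t$ is finite-dimensional, so part (A) recovers the reduction of \cite{BL}, in at most as many variables. By Lemma \ref{support}, $\M_t$ in part (B) is exactly the support of $f_t$. The lower bound therefore involves only curves which the market can approach.

We now show that Assumption \ref{rich} cannot be omitted.

\begin{example}\label{counter}
Take $T=1$, $h_0=0$, $U=\R$ and $\psi$ constant. Let $v$ equal $1$ on $[0,2]$, $(4-y)/2$ on $[2,4]$, and $0$ afterwards. Put
\[ \Phi:=2+\tanh\Psi,\qquad\Psi(h):=\int_1^2\big(1-\cos2h'(y)\big)\,dy, \]
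where in this example a prime denotes the derivative. Assumption \ref{ell} holds. Every $h\in R_t$ has $h'=0$ on $[0,2-t]$ and $h'=-h(0)/2$ on $[2,3]$. Hence, for $s<1-t$ and $\kappa\in R_s$,
\[ \Psi(S_sh+\kappa)=\Psi(h)+\int_{2-s}^2\big(1-\cos(2\kappa'(y)-h(0))\big)\,dy. \]
By Proposition \ref{equiv}, $(h(0),\Psi(h))$ is a state variable, so $d_t\le2$. On the other hand, $k\in\K_t$ forces $\Psi(\lambda k)=0$ for all $\lambda$, and thus $k'=0$ on $[1,2]$. The restrictions of $(S_sv)'$ to $[1,2]$ are $-\frac121_{[2-s,2]}$. These are linearly independent for $0<s\le t$, so $N_t=\infty$.
\end{example}

\subsection{Benchmark Contracts and Mixtures of Exponentials}
We compute $N_t$ in two classes of models satisfying Assumption \ref{ell}. Given benchmarks $C$, define the continuous $m\times p$ matrix function
\[ K(s):=CS_sv. \]
For contracts with times to maturity $y_i$, its entries are $v_j(y_i+s)$. We call $K$ \emph{quasi-exponential} on an interval if its entries solve a homogeneous linear differential equation with constant coefficients there. Its \emph{degree} $n_K$ is then the dimension of the span of its rows $K_i$ and all their derivatives. The next lemma is a local form of a classical fact about Hankel ranks \cite{KFA}.

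\begin{lemma}\label{hankel}
Let $t,\varepsilon>0$. The space of functions $\{(CS_sk)_{0\le s\le\varepsilon}:k\in R_t\}$ is finite-dimensional if and only if $K$ is quasi-exponential on $[0,t+\varepsilon]$. Its dimension is then $n_K$.
\end{lemma}

\begin{proof}
The dimension equals that of the span of the functionals $k\mapsto(CS_sk)_i$ on $R_t$. Such a functional is determined by its values $K_i(s+\tau)$ on $S_\tau v$, $\tau\le t$. So the dimension is that of the span $\mathcal B$ of the functions $K_i(s+\cdot)$ on $[0,t]$, with $s\le\varepsilon$.

Suppose that $\dim\mathcal B<\infty$. The functions $\int K_i(s+\cdot)\varphi(s)\,ds$, with $\varphi\in C_c^\infty(0,\varepsilon)$, are smooth and span a dense subspace of $\mathcal B$. Hence they span $\mathcal B$. Differentiation replaces $\varphi$ by $-\varphi'$, so it maps $\mathcal B$ into itself. Its characteristic polynomial gives an equation satisfied by $K$ on $[0,t+\varepsilon]$. Conversely, if $K$ is quasi-exponential there, then by analyticity its translates and its derivatives span the same space, which has dimension $n_K$.
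\end{proof}

\begin{corollary}\label{bench}
Let Assumptions \ref{ell} and \ref{rich}\textup{(b)} hold, and suppose that there is no nonzero direction in which $F_0$ is constant. If $K$ is quasi-exponential on $[0,T]$, then $d_t=n_K$ for all $t\in(0,T)$. Otherwise $d_t=\infty$ for all $t\in(0,T)$.
\end{corollary}

\begin{proof}
Since $C\M_s=\R^m$, we have $\K_s=R_s\cap\ker C$ for $s>0$. Thus $\N_t$ is the kernel of $k\mapsto(CS_sk)_{s\le T-t}$ on $R_t$. Apply Lemma \ref{hankel} and Theorem \ref{main}.
\end{proof}

The condition on $F_0$ can always be met by discarding redundant combinations of benchmarks. In the finite case, write $K(s)=\mathbf Ce^{s\mathbf A}\mathbf B$ with $\mathbf A$ of size $n_K$ \cite{KFA}. In these coordinates, and with $\gamma=v^*\Gamma$, the control problem reads
\[ dZ=\mathbf AZ\,ds+\mathbf B\,dY,\qquad dX=\gamma\cdot dY. \]
The drift and covariance of $Y$ are functions of $Cf_s=CS_sh_0+\mathbf CZ_s$. This has the form of the reduced problem in \cite[Section 4]{BL}. However, if the benchmarks are contracts, the volatility directions may be arbitrary at maturities shorter than all the $y_i$.

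In the second class of models, $\Phi$ may depend on the whole curve.

\begin{corollary}\label{muntz}
Let $p=1$ and $v(y)=\int e^{-\lambda y}\mu(d\lambda)$. Here $\mu\ne0$ is a positive measure with $\int\lambda^{1/2}\mu(d\lambda)<\infty$, whose support $\Lambda$ lies in $[\lambda_0,\infty)$ for some $\lambda_0>\alpha/2$. Consider models satisfying Assumption \ref{ell}.
\begin{itemize}
\item[(A)] The support of $f_t$, $t>0$, is finite-dimensional if and only if $\Lambda$ is finite.
\item[(B)] Suppose that $\sum_{\lambda\in\Lambda}1/\lambda=\infty$. If $F$ is constant on $\{h:h(\infty)=h_0(\infty)\}$, then $d_t=0$ for all $t\in(0,T)$. Otherwise $d_t=\infty$ for all $t\in(0,T)$.
\item[(C)] Suppose that $\sum_{\lambda\in\Lambda}1/\lambda<\infty$. For every integer $N$ with $1\le N\le\#\Lambda$, there is a model with constant $\psi$ and $d_t=N$ for all $t\in(0,T)$.
\end{itemize}
\end{corollary}

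\begin{proof}
Put $e_\lambda(y)=e^{-\lambda y}$. Since $\|e_\lambda\|^2=1+\lambda^2/(2\lambda-\alpha)$, the integral $S_sv=\int e^{-\lambda s}e_\lambda\,\mu(d\lambda)$ converges in $H$. If $\ell\perp S_sv$ for small $s$, then the Laplace transform of $\langle\ell,e_\lambda\rangle\mu(d\lambda)$ vanishes. Hence $\ell\perp e_\lambda$ for all $\lambda\in\Lambda$. So, for every $s>0$, $R_s$ is the closed span of these $e_\lambda$. This gives Assumption \ref{rich}(a), and (A) follows from Lemma \ref{support}.

The map $h\mapsto e^{\alpha y/2}\,dh/dy$ is an isomorphism of $H^0:=\{h:h(\infty)=0\}$ onto $L^2(\R_+)$. It sends $e_\lambda$ to a multiple of $e_{\lambda-\alpha/2}$. We use the M\"untz--Sz\'asz theorem \cite[Chapter 4]{BE}: decaying exponentials with distinct rates bounded away from zero span $L^2(\R_+)$ if the reciprocals of the rates have infinite sum. Otherwise none of them lies in the closed span of the others.

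In case (B), $R_s=H^0$, and neither $\M_s$ nor $\K_s$ depends on $s>0$. Hence $\N_s$ increases with $s$. If some $N_t$ is finite, then $\N_s$ equals a fixed space $\N$ of finite codimension for $s$ near $T$. The inclusion $S_\tau\N_s\subset\N_{s+\tau}$ shows that $\N$ is invariant under small shifts, and therefore under all shifts. The shifts induce a continuous semigroup on the finite-dimensional space $H^0/\N$, and such a semigroup consists of invertible maps. A curve with compact support is annihilated by some shift, so it belongs to $\N$. These curves are dense in $H^0$. Thus $\N=H^0$, so $F$ is constant on $\M_t$ and $N_t=0$ for all $t>0$. Theorem \ref{main} now gives (B).

In case (C), every point of $\Lambda$ is isolated, and hence an atom of $\mu$. Pick distinct $\lambda_1,\dots,\lambda_N\in\Lambda$. There is a bounded functional $C$ which equals $1$ on the $e_{\lambda_i}$ and $0$ on the other $e_\lambda$, $\lambda\in\Lambda$. Then $K(s)=\sum_i\mu(\{\lambda_i\})e^{-\lambda_is}$ has degree $N$. Apply Corollary \ref{bench} to the model \eqref{embed} with $\beta(h)=(2+\tanh Ch)/4$.
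\end{proof}

For example, $\sum_jj^{-3}e^{-(\alpha+j^2)y}$ admits reductions of every finite dimension, although the curve has no finite-dimensional realization. For the damped power law $e^{-\alpha y}/(1+y)$, alternative (B) applies.

\section{Portfolio Optimization Revisited: Value and Optimal Feedback}

Let $\tilde u(y):=\sup_x(u(x)-xy)$ for $y>0$, and let $I(y)$ be the unique maximizer. Then $I=(u')^{-1}$ on $(0,u'(\bar x+))$, $I=\bar x$ elsewhere, and $\tilde u'=-I$. The growth condition on $u$ bounds $|\tilde u(y)|$ by a polynomial in $y$ and $1/y$. The same holds for $I$, since $0\le I(y)\le2(\tilde u(y/2)-\tilde u(y))/y$. So all the expectations below are finite.

\begin{theorem}\label{solution}
Consider any model, started from $h\in\M_t$ at time $t<T$ with wealth $x>\bar x$.
\begin{itemize}
\item[(A)] There is $y>0$ with $\E[D_TI(yD_T)]=x$, and
\begin{equation}\label{dual}
V(t,x,h)=xy+\E\tilde u(yD_T)=\min_{y'>0}\{xy'+\E\tilde u(y'D_T)\}.
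\end{equation}
The value depends on $h$ only through $Z_t$.
\item[(B)] Write $I(yD_T)=x+\int_t^T\langle\eta,dW^\Qm\rangle$ by martingale representation. An optimal portfolio exists if and only if $\eta_s\in\ran\Sigma(f_s)^*$ almost everywhere on $[t,T]\times\Omega$.
\item[(C)] Suppose that $\Sigma=v\Phi$ with $v:\R^p\to H$ injective, where $\Phi$ may be unbounded or degenerate. Then an optimal portfolio exists and can be held in $p$ contracts with fixed times to maturity. It can be chosen so that $v^*\Gamma_s=\gamma^*(s,X_s,S_sh_0+Z_s)$ almost everywhere, for a Borel function $\gamma^*$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $y\mapsto\E[D_TI(yD_T)]$ is continuous and decreases from $\infty$ to $\bar x$, so $y$ exists. Put $\xi:=I(yD_T)$. For admissible $\Gamma$ we have $\E[D_TX_T]=x$, and therefore
\begin{equation}\label{upper}
\E\,u(X_T)\le xy'+\E\tilde u(y'D_T)\quad\text{for all }y'>0.
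\end{equation}
For $y'=y$ the right side is $\E\,u(\xi)$, and equality holds exactly when $X_T=\xi$.

Under $\Qm$, the curve solves \eqref{spde} with $b=0$ and driver $W^\Qm$, and
\[ \log D_T=-\int_t^T\langle\theta(f),dW^\Qm\rangle+\frac12\int_t^T|\theta(f)|^2ds. \]
So $\xi$ is a functional of $W^\Qm$, and $\eta$ exists. As $\xi$ has all moments, the Burkholder--Davis--Gundy and H\"older inequalities give $\E\int_t^T|\eta|^2ds<\infty$. Let $X^*:=x+\int\langle\eta,dW^\Qm\rangle$, and note that $X^*\ge\bar x$.

We claim that $\Pi(f)\eta=\eta$. Put $\nu:=(\Id-\Pi(f))\eta1_{\{|\eta|\le n\}}$. Let $\Qm^\varepsilon$ have the Dol\'eans-Dade exponential $\mathcal E(\varepsilon\int\langle\nu,dW^\Qm\rangle)_T$ as its density with respect to $\Qm$. Then $W^\Qm-\varepsilon\int\nu\,ds$ is a Wiener process under $\Qm^\varepsilon$. We have $\Sigma(f)\nu=0$ and $\langle\theta(f),\nu\rangle=0$, so $f$ and $D_T$ satisfy the same equations with this new driver. By uniqueness in law, $\E_{\Qm^\varepsilon}\xi=x$ for every $\varepsilon$. Differentiating at $\varepsilon=0$ gives
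\[ 0=\E_\Qm\int_t^T\langle\eta,\nu\rangle\,ds=\E_\Qm\int_t^T|\nu|^2ds. \]
As $n$ is arbitrary, the claim follows.

By the claim and \eqref{proj}, the portfolios $\Gamma^n:=(c(f)+\frac1n)^{-1}\Sigma(f)\eta$ are admissible. Their wealth processes $X^n$ converge to $X^*$ uniformly in probability. Fix $\lambda\in(0,1)$ and put $\delta:=(1-\lambda)(x-\bar x)/2$. Hold $\lambda\Gamma^n$ until $|X^n-X^*|$ first reaches $\delta$, and then stop trading. The terminal wealth is at least $\bar x+\delta$, and it converges in probability to $(1-\lambda)x+\lambda\xi$. Fatou's lemma and concavity give
\[ V(t,x,h)\ge(1-\lambda)u(x)+\lambda\,\E\,u(\xi). \]
Letting $\lambda\uparrow1$ and using \eqref{upper} proves \eqref{dual}. By Proposition \ref{equiv}, the law of $D_T$ depends on $h$ only through $Z_t$. This proves (A).

It follows that $\Gamma$ is optimal exactly when $X_T=\xi$, that is, when $\Sigma(f)^*\Gamma=\eta$ almost everywhere. If this equation is solvable, the $\Gamma^n$ converge to its solution of least norm, which is progressively measurable and admissible. This proves (B).

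In (C), the range of $\Sigma^*$ is closed, so the condition in (B) holds by the claim. Explicitly, put $\mathfrak m:=\Phi(f)\eta$, and let $a^+$ be the pseudo-inverse of $a=\Phi\Phi^*$. Any portfolio with $v^*\Gamma=a(f)^+\mathfrak m$ is optimal. Since the $v_j$ are linearly independent, there are maturities $y_1,\dots,y_p$ for which $(v_j(y_i))$ is invertible. These contracts realize any value of $v^*\Gamma$.

It remains to find the feedback. Write $G=vY$. With $\E^{s,\bar h}$ referring to the market started from $(s,\bar h)$, define the Borel functions
\begin{align*}
\chi(s,z,\bar h)&:=\E^{s,\bar h}[D_TI(zD_T)],\\
\mathfrak m_n(s,z,\bar h)&:=n\,\E^{s,\bar h}[D_TI(zD_T)(Y_{(s+1/n)\wedge T}-Y_s)].
\end{align*}
By the Markov property, $X^*_s=\chi(s,yD_s,f_s)$ and
\[ \mathfrak m_n(s,yD_s,f_s)=n\,\E_\Qm\Big[\int_s^{(s+1/n)\wedge T}\mathfrak m_\tau\,d\tau\,\Big|\,\mathcal F_s\Big]. \]
The right side converges to $\mathfrak m_s$ in $L^1(ds\otimes d\Qm)$, hence almost everywhere along a subsequence. Let $\mathfrak m_\infty$ be the limit of the functions $\mathfrak m_n$ along this subsequence where it exists, and $0$ elsewhere. The function $\chi$ is continuous in $z$ and strictly decreasing where it exceeds $\bar x$. So $\chi(s,z,\bar h)=x'$ has a unique solution $z(s,x',\bar h)$ for $x'>\bar x$, and this solution is Borel. Put
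\[ \gamma^*(s,x',\bar h):=a(\bar h)^+\mathfrak m_\infty(s,z(s,x',\bar h),\bar h)\quad\text{for }x'>\bar x, \]
and $\gamma^*:=0$ otherwise. The nonnegative $\Qm$-martingale $X^*-\bar x$ is absorbed at zero, so $\mathfrak m=0$ almost everywhere on $\{X^*=\bar x\}$. Hence $a(f_s)^+\mathfrak m_s=\gamma^*(s,X_s^*,f_s)$ almost everywhere. By Proposition \ref{equiv}, adding an element of $\N_s$ to $\bar h\in\M_s$ does not change $\gamma^*$. We may therefore replace $f_s$ by $S_sh_0+Z_s$.
\end{proof}

Theorem \ref{solution} supplies the value and the feedback which \cite[Proposition 4.1]{BL} obtains from a smooth solution of the HJB equation. We make no claim that $V$ is smooth.

If $|\theta|$ is constant, then $D_T$ is lognormal, and \eqref{dual} is the Merton value whatever the curve. This happens when $\psi$ is constant and $\Sigma$ is injective. So the optimal values may need fewer variables than the rewards of all rules. The last theorem limits this saving. It allows the volatility to depend on the whole curve.

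\begin{theorem}\label{value}
Let Assumption \ref{ell} hold and let $0<t<T$. Suppose that $|\theta(h)|^2=g(Ch)$, where $C:H\to\R^m$ is bounded and linear with $CR_t=\R^m$, and $g\in C^1(\R^m)$ is not constant in any nonzero direction. Let $\zeta:\M_t\to\R^d$ be continuous, and suppose that $\zeta(h)=\zeta(h')$ implies
\[ V(t,x,h;T')=V(t,x,h';T')\quad\text{for all }x>\bar x\text{ and }T'\in(t,T]. \]
Then $K$ is quasi-exponential on $[0,t]$, and $n_K\le md$.
\end{theorem}

\begin{proof}
We first extract the Sharpe ratio from the values. Formula \eqref{dual}, with horizon $t+s$, gives
\[ \E\tilde u(yD_{t+s})=\sup_{x>\bar x}\{V(t,x,h;t+s)-xy\}. \]
Indeed, the left side is a convex function of $y$ with derivative $-x_y$, where $x_y:=\E[D_{t+s}I(yD_{t+s})]\ge\bar x$, and the supremum is approached as $x\downarrow x_y$.

Take a smooth probability density $\varphi$ with compact support in $(0,u'(\bar x+))$, and put $w(z):=\int\tilde u(yz)\varphi(y)\,dy$. This function is smooth, and its derivatives are bounded by polynomials in $z$ and $1/z$. Also $w''(1)>0$, because $I$ is strictly decreasing on the support of $\varphi$. The function $s\mapsto\E\,w(D_{t+s})$ depends on $h$ only through $\zeta(h)$. By It\^o's formula, it is continuously differentiable, with derivative $\frac12w''(1)L(s,h)$, where
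\[ L(s,h):=\E\big[D_{t+s}^2w''(D_{t+s})\,g(Cf_{t+s})\big]/w''(1). \]
So $L(s,h)$, for $0\le s<T-t$, depends on $h$ only through $\zeta(h)$.

The coefficients $\beta$, $\Phi$ and $\theta$ are bounded. Hence, as $s\downarrow0$, we have $\E|Cf_{t+s}-CS_sh|^2=O(s)$, and $D_{t+s}^2w''(D_{t+s})\to w''(1)$ in $L^1$, both uniformly in $h\in H$. Since $g$ is bounded and continuous, for every $M>0$,
\begin{equation}\label{uniform}
\sup\big\{|L(s,h)-g(CS_sh)|:\ s\le\varepsilon,\ h\in H,\ |CS_sh|\le M\big\}\to0\quad\text{as }\varepsilon\downarrow0.
\end{equation}
The point is that \eqref{uniform} requires no bound on $\|h\|$.

The gradients of $g$ span $\R^m$. Choose $x_1,\dots,x_m$ such that the $\nabla g(x_i)$ form a basis, and choose $h_i\in\M_t$ with $Ch_i=x_i$. By Taylor's formula there are $\rho,\delta>0$ such that
\begin{equation}\label{separate}
\max_i|g(x_i+z)-g(x_i-z)|\ge\delta\quad\text{whenever }|z|=\rho.
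\end{equation}

Suppose that, for some small $\varepsilon$, the space in Lemma \ref{hankel} has dimension greater than $md$. Then $\|k\|_\varepsilon:=\max_{s\le\varepsilon}|CS_sk|$ is a norm on a subspace $E\subset R_t$ of dimension $md+1$. Apply the Borsuk--Ulam theorem to the map $k\mapsto(\zeta(h_i+k))_{i\le m}\in\R^{md}$ on the sphere $\|k\|_\varepsilon=\rho$ in $E$. We obtain a point $k$ of this sphere with $\zeta(h_i+k)=\zeta(h_i-k)$ for all $i$. Choose $s\le\varepsilon$ such that $z:=CS_sk$ has length $\rho$. Then $L(s,h_i+k)=L(s,h_i-k)$ for all $i$. By \eqref{uniform},
\[ \max_i|g(CS_sh_i+z)-g(CS_sh_i-z)|\le\omega(\varepsilon), \]
where $\omega(\varepsilon)\to0$ and $\omega$ does not depend on $k$. The curves $h_i$ are fixed, so $CS_sh_i\to x_i$ uniformly in $s\le\varepsilon$ as $\varepsilon\downarrow0$. For small enough $\varepsilon$ this contradicts \eqref{separate}. The dimension is therefore at most $md$, and Lemma \ref{hankel} completes the proof.
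\end{proof}

Suppose that $g$ is as in Theorem \ref{value} and that Assumption \ref{rich}(b) holds with the same $C$. Let $d^*$ be the least $d$ for which such a map $\zeta$ exists at every $t\in(0,T)$. Corollary \ref{bench} and Theorems \ref{solution} and \ref{value} show that $d^*$ is finite if and only if $K$ is quasi-exponential on $[0,T]$. In that case
\[ n_K/m\le d^*\le n_K . \]
For one benchmark this determines $d^*$ exactly. If the benchmarks are contracts and the $v_j$ are real analytic on $(0,\infty)$, then $K$ is quasi-exponential on $[0,T]$ exactly when all the $v_j$ are quasi-exponential. In this class of models, the sufficient condition of \cite{BL} is thus also necessary, even for computing the optimal values alone.

We close by showing that the factor $m$ cannot be reduced.

\begin{example}
Let $p=m$ and $h_0=0$. As directions take $e^{-\alpha y}\cos jy$ and $e^{-\alpha y}\sin jy$ for $1\le j\le m/2$, together with $e^{-\alpha y}$ if $m$ is odd. Then $S_sv=ve^{s(\mathbf J-\alpha\Id)}$ with $\mathbf J$ skew-symmetric. Choose $C$ with $Cv=\Id$, so that $n_K=m$. Use the model \eqref{embed} with
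\[ \beta(h)=\frac{Ch}{1+|Ch|^2}. \]
The function $g(x)=|x|^2/(1+|x|^2)^2$ satisfies the hypothesis of Theorem \ref{value}. For $h\in\M_t=\ran v$, the rotated process $\tilde Z_s:=e^{-(s-t)\mathbf J}Cf_s$ satisfies
\[ d\tilde Z=\Big(\frac{\tilde Z}{1+|\tilde Z|^2}-\alpha\tilde Z\Big)ds+d\tilde B,\qquad
dD=-D\,\frac{\tilde Z\cdot d\tilde B}{1+|\tilde Z|^2}, \]
where $\tilde B:=\int e^{-(s-t)\mathbf J}\Phi(f_s)\,dW_s$ is a Brownian motion. This system is invariant under orthogonal maps, so the law of $D$ depends on $h$ only through $|Ch|$. By \eqref{dual}, this single nonlinear variable determines the values for all horizons. Hence $d^*=1=n_K/m$, whereas $d_t=m$ by Corollary \ref{bench}.
\end{example}

\end{document}
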